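# When Do Partly Matched Experiments Identify a Target? A Two-Summary Threshold, Archive Size, and Sequential Bridging

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose every available experiment matches a target setting on $k$ linear summaries of its mechanism and may differ from it, by at most $r$, in the remaining $q$ directions. Different experiments match different summaries. None need be unbiased, and their biases need not average out. For effect surfaces with slope at most $L$ and curvature at most $H$, the existing reuse certificate stays of order $Lr$ however large the archive becomes. We determine what such experiments can establish together. With one matched summary, no procedure can guarantee error below $Lr/2$. With two or more, the limiting error is an explicit curvature term, at most $Hr^2/2$. For moderate curvature and standard error $s$, coming within $\varepsilon$ of this limit takes
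$$\Theta\big(\Lambda^{2q}\{1+s^2\varepsilon^{-2}\log\Lambda\}\big)$$
studies chosen in advance, where $\Lambda=Lr/\varepsilon$. Sequential bridge experiments need only $\Lambda^{q}(1+s^2\varepsilon^{-2})$. The sequential count is sharp up to constants without noise, and up to a factor $\log\log\Lambda$ with noise.

## 1 Introduction

A past experiment can seldom be verified to reproduce a target setting in every respect. More often, a few aggregates are known to agree and the rest is undocumented.

Consider a tutoring programme defined by the hours given to three activities. Each trial site receives the money and staff time that the programme would require locally, and may then reallocate hours within both budgets. One direction of substitution goes unverified. That direction differs between sites, because prices and staffing ratios differ. Sites may exploit their freedom to improve results, so pooling need not remove the bias. Can the trials still determine the effect of the programme as specified?

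Anonymous (2026) provides a language for this question. Each study has a set of possible mechanisms, and a weighted estimate is released when a worst-case error radius is small enough. Otherwise the rule refuses, reports the compatible target effects, and considers bridge experiments. In the example, the mechanism sets are segments through the target, and the radius stays bounded away from zero for all weights.

We ask whether this refusal reflects a lack of information. The answer depends on how many summaries each study matches. A study has no first-order bias if its unverified directions are orthogonal to the gradient of the effect surface. That gradient is unknown, and the data may never reveal it. However, two competing explanations of the data involve only two gradients. A study whose summaries span both is unbiased to first order under both, so it forces them to agree about the target.

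Our contributions are:

(i) **An identification threshold.** One matched summary leaves first-order ambiguity. Two remove it, and we compute the remaining error exactly.

(ii) **A certificate that reaches the limit.** It applies to an average over an outcome-selected subset of studies and holds in finite samples.

(iii) **The sharp archive size.** Upper and lower bounds agree up to constants at every noise level, including a necessary logarithm.

(iv) **A quadratic saving from sequential bridging.** Choosing each experiment after seeing earlier results reduces the geometric cost from $\Lambda^{2q}$ to $\Lambda^q$. No procedure has a smaller exponent.

Section 2 reviews earlier work. Sections 3–4 give the model and procedures, Section 5 states the results, and Sections 6–7 give an example and limitations. Appendix A contains all proofs.

## 2 Literature Review

Three strands are relevant. The first combines biased studies. Existing approaches assume a plurality of valid sources (Guo et al., 2018), use testable measures of validity (Bhattacharya et al., 2026), rely on design weights or centered discrepancies (García Meixide & Ríos Insua, 2026), or learn a bias distribution from calibration studies (Wu et al., 2026). We use only the mechanism sets and smoothness class of Anonymous (2026). That paper's minimax theorem concerns a common known anchor, and its bridge guarantee is nonadaptive and linear-Gaussian.

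The second strand is estimation of linear functionals. Affine estimators are nearly minimax on convex parameter sets (Donoho, 1994; Armstrong & Kolesár, 2018), but can fail on unions of convex sets (Cai & Low, 2004). For finite unions, Juditsky & Nemirovski (2018) combine pairwise affine estimators by taking minima and maxima. **Our estimator (4.1) borrows that construction.** Their general bounds leave a sample-size gap logarithmic in the number of sets. We evaluate the risk for partly matched studies and show that the logarithm is necessary there. Bekri et al. (2023) construct estimators for the related problem of an uncertain observation matrix.

The third strand is adaptive measurement. For convex symmetric classes and exact linear measurements, deterministic adaptation improves worst-case error by at most a factor of two (see Krieg et al., 2024, Proposition 9). Our surface class is convex and symmetric, yet uncertain locations allow adaptation to double the convergence exponent. The elimination idea in our search comes from saddlepoint algorithms (Bienstock et al., 1991; Dallant et al., 2024). Even a search linear in the number of discretized gradients would use order $\Lambda^{q+1}$ queries, and our geometric argument saves a further factor $\Lambda$. Noise generally costs a logarithmic factor in decision trees (Feige et al., 1994). We reduce this to a double logarithm here, using entropy accounting in the spirit of Ben-Or & Hassidim (2008).

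## 3 Decision Problem

### 3.1 Experiments, blind spots, and target

Place the target mechanism at the origin, and let $\mathcal M\subset\mathbb R^p$ be the closed Euclidean ball of radius $r>0$. The effect surface is $\mu:\mathcal M\to\mathbb R$, and the target effect is $\tau_\star=\mu(0)$.

Each study matches the target on $k\ge1$ independent linear summaries. Their common kernel $E$ is the study's *blind spot*, of dimension $q=p-k\ge1$. The mechanism set is $U(E)=E\cap\mathcal M$. Write $P_E$ for orthogonal projection onto $E$, and $P_i=P_{E_i}$ for study $i$.

### 3.2 Assumptions and performance criterion

**Assumption 3.1 (Smoothness).** The gradient of $\mu$ has norm at most $L>0$ and is $H$-Lipschitz.

**Assumption 3.2 (Partial matching).** The blind spot $E_i$ is known and $m_i\in U(E_i)$. The mechanism $m_i$ may depend arbitrarily on $\mu$, on $E_i$, and on earlier blind spots and results.

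**Assumption 3.3 (Noise).** Study $i$ reports $\widehat\tau_i=\mu(m_i)+s\xi_i$. Here $s\ge0$ is known, and $\xi_i$ is standard normal and independent of everything that precedes it.

Fix $\zeta\in(0,1/10]$. A procedure has *radius* $\delta$ if
$$\mathbb P(|\widehat\theta-\tau_\star|\le\delta)\ge1-\zeta$$
whenever the assumptions hold. Let $N_{\rm fix}(\delta)$ be the fewest studies that achieve radius $\delta$ when all blind spots are chosen before any result is seen. Let $N_{\rm seq}(\delta)$ be the same number when they may be chosen sequentially. Both allow randomization and arbitrary estimators.

Constants $c,C,\Lambda_0>0$ depend only on $p$ and $\zeta$. The curvature term is
$$\psi=\int_0^r\min\{L,Ht\}\,dt,$$
which equals $Hr^2/2$ when $Hr\le L$.

## 4 Operational Transport and Bridging

### 4.1 The pair radius and release

Fix an archive and $h\in(0,1]$. Take an $h$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3/h)^p$. For $g,g'\in\mathcal N$, define
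$$S(g,g')=\{i:\|P_ig\|\le h,\ \|P_ig'\|\le h\},\qquad n_h=\min_{g,g'}|S(g,g')|.$$
If $n_h\ge1$, let $\overline\tau(g,g')$ be the mean report over $S(g,g')$ and set
$$\widehat\theta=\min_{g\in\mathcal N}\max_{g'\in\mathcal N}\overline\tau(g,g'),\qquad R_{\rm pair}=\psi+2Lrh+s\sqrt{\frac{2\log(2|\mathcal N|/\zeta)}{n_h}}.\tag{4.1}$$
The rule releases $\widehat\theta$ if $R_{\rm pair}$ meets the tolerance. The estimate uses outcome-selected simplex weights, while the release decision depends only on the design.

### 4.2 Sequential bridging

Suppose $\tau_\star$ lies well above a threshold $t$. Every study whose blind spot is nearly orthogonal to the gradient then has effect above $t$. Other studies may fall on either side. The *sign search* of Lemma A.4 recovers the correct side from such answers, without needing to identify the gradient.

**Algorithm 1: Sequential bridging**

1. Average an initial batch of studies. Let $J$ be the interval of length $4Lr$ centered at that average.
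2. Let $w$ be the length of $J$ and $t$ its midpoint. If $w\le2\varepsilon$, return $t$ with radius $\psi+\varepsilon$.
3. Run the sign search at width $h=w/(8Lr)$. Answer a query $E$ by comparing $t$ with the mean of fresh studies having blind spot $E$.
4. Delete the lowest quarter of $J$ if the search returns $+$, and the highest quarter otherwise. Go to step 2.

Appendix A.7 gives the batch sizes.

## 5 Main Results

### 5.1 The certificate and the refusal region can disagree

For simplex weights $\alpha$, both release radii of Anonymous (2026) are at least
$$B(\alpha)=L\sup_{m_i\in U(E_i)}\Big\|\sum_i\alpha_im_i\Big\|.$$
Let $\gamma=\mathbb E\|P_Eu\|$ for a uniform unit vector $u$. This does not depend on $E$, and $\gamma\ge\mathbb E\|P_Eu\|^2=q/p$.

**Proposition 5.1 (Two measures of ambiguity).** *Fix any archive.*

*(a) Every simplex vector satisfies $B(\alpha)\ge\gamma Lr$. No affine estimator with coefficients determined by the design has radius below $\gamma Lr$.*

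*(b) Suppose $H=s=0$. Over all possible reports, the largest half-width of the set of compatible target effects is*
$$\frac{Lr}{2}\max_{\|g\|=\|g'\|=1}\ \min_i\big(\|P_ig\|+\|P_ig'\|\big).\tag{5.1}$$

In (a), one set of weights must serve every gradient. In (b), a different study may serve each pair of gradients.

### 5.2 Two summaries remove first-order ambiguity

**Theorem 5.2 (Pair certificate).** *For every fixed archive with $n_h\ge1$, the estimator (4.1) has radius $R_{\rm pair}$.*

**Theorem 5.3 (Identification threshold).** *For all $L>0$, $H\ge0$ and $s\ge0$:*

*(a) If $k=1$, then $N_{\rm seq}(\delta)=\infty$ for $\delta<Lr/2$.*

*(b) If $k\ge2$, then $N_{\rm seq}(\delta)=\infty$ for $\delta<\psi$, and $N_{\rm fix}(\delta)<\infty$ for $\delta>\psi$.*

A single noiseless study already has radius $Lr$, so one summary can improve this by at most a factor of two. With two summaries and an affine surface, every positive radius is attainable, however large $q$ is. Further summaries do not lower the limit while any blind direction remains.

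### 5.3 The sharp archive size

For the next two theorems, assume $k\ge2$, $Hr\le L/2$ and $\Lambda=Lr/\varepsilon\ge\Lambda_0$. The curvature restriction excludes only cases in which $\psi$ already exceeds $Lr/4$.

**Theorem 5.4 (Studies chosen in advance).**
$$c\,\Lambda^{2q}\Big(1+\frac{s^2}{\varepsilon^2}\log\Lambda\Big)\le N_{\rm fix}(\psi+\varepsilon)\le C\,\Lambda^{2q}\Big(1+\frac{s^2}{\varepsilon^2}\log\Lambda\Big).$$
*The estimator (4.1) attains the upper bound. Moreover, $C\Lambda^{2q}(1+s^2/\varepsilon^2)\log\Lambda$ independent uniform blind spots give $R_{\rm pair}\le\psi+\varepsilon$, at $h=1/(4\Lambda)$, with probability at least $1-\zeta$.*

For fixed $s>0$, the optimal radius with $K$ studies therefore exceeds $\psi$ by order $(\log K/K)^{1/(2q+2)}$. Each of the two gradients contributes a factor $\Lambda^q$. The logarithm arises because evidence against one explanation may lie in any of many small groups of studies.

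### 5.4 Sequential bridges halve the geometric exponent

**Theorem 5.5 (Studies chosen sequentially).** *We have*
$$N_{\rm seq}(\psi+\varepsilon)\ge c\,\Lambda^{q}\Big(1+\frac{s^2}{\varepsilon^2}\Big)$$
*and*
$$N_{\rm seq}(\psi+\varepsilon)\le C\,\Lambda^q\min\Big\{1+\frac{s^2}{\varepsilon^2}\log\Lambda,\ \Big(1+\frac{s^2}{\varepsilon^2}\Big)\log\log\Lambda\Big\}.$$
*In particular, if $s^2\log\Lambda\le\varepsilon^2$, then $N_{\rm seq}\asymp\Lambda^q$ and $N_{\rm fix}\asymp\Lambda^{2q}$.*

Algorithm 1 attains the first term of the minimum with an explicit deterministic search. The second term uses a randomized search obtained from the minimax theorem.

All lower bounds hold even when the mechanism is a fixed function of the blind spot. The upper bounds allow it to react to earlier results.

## 6 A Worked Example

Take $p=3$, $k=2$ and $H=s=0$. As blind spots, use the $12n^2+1$ lines joining the origin to integer points on the surface of $[-n,n]^3$.

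Given unit vectors $g,g'$, choose a point on that surface orthogonal to both. An integer point $z$ on the same face lies within $1/\sqrt2$ of it, and $\|z\|\ge n$. Hence (5.1) is at most $Lr/(\sqrt2\,n)$. In this dimension $\gamma=1/2$. The table evaluates these proved bounds in units of $Lr$.

| $n$ | Studies | Existing certificate, any weights | Optimal worst-case error |
|---|---|---|---|
| 2 | 49 | at least 0.5 | at most 0.354 |
| 5 | 301 | at least 0.5 | at most 0.142 |
| 10 | 1,201 | at least 0.5 | at most 0.071 |

At any tolerance below $Lr/2$, the existing rule refuses for every $n$, although its exact refusal region shrinks to a point.

## 7 Discussion

The orientation of mechanism sets carries information that a worst-case weighted average discards. It can remove first-order bias even when every study is biased.

Using this information requires varied blind spots. The proof of Theorem 5.4 shows that a menu of $n$ blind spots leaves excess error at least $cLr\,n^{-1/(2q)}$, however often each is used. Reports that merely omit coordinates offer only finitely many blind spots and cannot reach the limit. The costs also grow quickly with $q$, so the positive results matter most when few directions are unverified.

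Two questions remain open. We do not know whether the factor $\log\log\Lambda$ in Theorem 5.5 is necessary. We also have no efficient construction of the search that attains it.

## Appendix A: Proofs of the Main Results

Throughout, $g_\star$ is a unit vector parallel to $\nabla\mu(0)$, chosen arbitrarily if that gradient vanishes.

### A.1 Bias and subspace probabilities

**Lemma A.1.** *If $m\in U(E)$, then $|\mu(m)-\tau_\star|\le Lr\|P_Eg_\star\|+\psi$.*

*Proof.* For a unit vector $u\in E$, put $f(t)=\mu(tu)$. Then $|f'(0)|\le L\|P_Eg_\star\|$ and
$$|f'(t)|\le\min\{L,|f'(0)|+Ht\}\le|f'(0)|+\min\{L,Ht\}.$$
Integrate from $0$ to $\|m\|\le r$. ∎

**Lemma A.2.** *Let $E$ be a uniform $q$-dimensional subspace.*

*(a) For orthonormal $x_1,\dots,x_j$,*
$$\mathbb P(\|P_Ex_l\|\le h_l\text{ for all }l)\le C\prod_lh_l^q.$$
*The same holds for fixed $E$ and a uniform orthonormal frame.*

*(b) If $k\ge2$ and $h\le1$, any unit vectors $g,g'$ satisfy $\mathbb P(\|P_Eg\|\le h,\ \|P_Eg'\|\le h)\ge ch^{2q}$.*

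*Proof.* Realize $E$ as the column span of a $p\times q$ standard Gaussian matrix $Z$. Then
$$\sigma_{\min}(Z)\|P_Ex\|\le\|Z^\top x\|\le\|Z\|_F\|P_Ex\|.$$

(a) The event $\|Z\|_F^2\le2pq$ is independent of $E$ and has probability at least $1/2$. The probability in (a) is therefore at most twice the probability that $\|Z^\top x_l\|\le\sqrt{2pq}\,h_l$ for all $l$. These vectors are independent standard Gaussians in $\mathbb R^q$, which gives the bound. Rotation invariance gives the second form.

(b) Rotate $g,g'$ into the first two coordinates. The first two rows of $Z$ have Frobenius norm at most $h$ with probability at least $ch^{2q}$. Independently, the remaining $p-2\ge q$ rows have least singular value at least one with positive probability. Together these events imply both inequalities. ∎

### A.2 Ambiguity and the pair certificate

*Proof of Proposition 5.1.* (a) Let $\alpha$ be any real weights summing to one. Averaging over the sphere gives a unit vector $u$ with $\sum_i|\alpha_i|\|P_iu\|\ge\gamma$. Choose
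$$m_i=r\operatorname{sign}(\alpha_i)\frac{P_iu}{\|P_iu\|},$$
with $m_i=0$ if $P_iu=0$. Then $Lu^\top\sum_i\alpha_im_i\ge\gamma Lr$, which proves the bound on $B$.

An affine estimator with finite radius has weights summing to one, because all constant surfaces are admissible. With the mechanisms above, one of the surfaces $\pm Lu^\top m$ gives absolute bias at least $\gamma Lr$. By symmetry of the noise, the error is at least this large with probability at least $1/2$.

(b) The range of $a+b^\top m$ on $U(E_i)$ is $[a\pm r\|P_ib\|]$. Two affine surfaces can thus produce the same reports exactly when
$$|a-a'|\le r(\|P_ib\|+\|P_ib'\|)\quad\text{for all }i.$$
Maximize $|a-a'|/2$ over $\|b\|,\|b'\|\le L$. ∎

*Proof of Theorem 5.2.* Choose $g_0\in\mathcal N$ within $h$ of $g_\star$. By Lemma A.1, every study in any $S(g_0,g)$ has bias at most $\psi+2Lrh$. A Gaussian tail bound and a union bound show that, with probability at least $1-\zeta$,
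$$|\overline\tau(g_0,g)-\tau_\star|\le R_{\rm pair}\quad\text{for all }g\in\mathcal N.$$
The array $\overline\tau$ is symmetric, and
$$\min_g\overline\tau(g,g_0)\le\widehat\theta\le\max_{g'}\overline\tau(g_0,g').$$
Both ends lie within $R_{\rm pair}$ of $\tau_\star$. ∎

### A.3 Archive construction and the threshold

*Proof of the upper bounds in Theorem 5.4.* This argument holds for every $H$. Put $h=1/(4\Lambda)$, so that $2Lrh=\varepsilon/2$.

Fix a subspace $W$ of dimension $q+2\le p$. Its two-dimensional subspaces form a compact smooth manifold of dimension $2q$. They therefore have an $h$-net of size at most $Ch^{-2q}$ in the metric $\|P_F-P_{F'}\|_{\rm op}$. For each net plane $F'$, run $n$ studies with blind spot $E=W\cap F'^\perp$.

For any unit $g,g'$, some plane $F\subset W$ contains $P_Wg$ and $P_Wg'$. A nearest net plane $F'$ gives
$$\|P_Eg\|=\|(P_F-P_{F'})P_Wg\|\le h,$$
and likewise for $g'$. Thus $n_h\ge n$. Taking $n=1+\lfloor8s^2\varepsilon^{-2}\log(2|\mathcal N|/\zeta)\rfloor$ gives $R_{\rm pair}\le\psi+\varepsilon$ with the stated number of studies.

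For $K$ independent uniform blind spots, each $|S(g,g')|$ is binomial with mean at least $cKh^{2q}$, by Lemma A.2(b). Chernoff's inequality gives
$$\mathbb P(n_h<cKh^{2q}/2)\le|\mathcal N|^2e^{-cKh^{2q}/8}.$$
For the stated $K$, this is at most $\zeta$ and $cKh^{2q}/2\ge n$. ∎

*Proof of Theorem 5.3.* Suppose two admissible surfaces can produce a common effect on every $U(E)$. With those mechanisms, every sequential procedure has the same transcript law under both. Its radius is then at least half the difference between their target effects.

(a) Write $E=v^\perp$ with $\|v\|=1$. For the first two coordinate vectors,
$$\|P_Ee_1\|+\|P_Ee_2\|\ge(1-v_1^2)+(1-v_2^2)\ge1.$$
Hence $Le_1^\top m$ and $Lr+Le_2^\top m$ have intersecting ranges on every $U(E)$. Their target effects differ by $Lr$.

(b) Let $f(m)=\psi-\int_0^{\|m\|}\min\{L,Ht\}\,dt$. The vector $-\nabla f(m)$ is the projection of $Hm$ onto the ball of radius $L$, so $\pm f$ are admissible. Both vanish on the boundary of $\mathcal M$, which meets every $U(E)$. Their target effects are $\pm\psi$, which proves impossibility below $\psi$. The preceding construction proves attainability above $\psi$. ∎

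### A.4 Lower bounds on the number of studies

Assume $Hr\le L/2$. Put $\Delta=3\varepsilon$ and $h=6/\Lambda$, so that $\Delta=Lrh/2$. For a unit vector $g$, define $A(g)=\{E:\|P_Eg\|\le h\}$ and
$$\mu_{0,g}(m)=\frac H2(\|m\|^2-r^2)+\frac L2g^\top m,\qquad\mu_{1,g}=\Delta-\mu_{0,g}.$$
Both surfaces are admissible. On $U(E)$, the first equals $-\psi\le0$ at the origin and $Lr\|P_Eg\|/2$ at some boundary point.

Call a measurable map $y$ from blind spots to $\{0,\Delta\}$ a *pattern*. By the intermediate value theorem, suitable mechanisms give:

- a *low world*, with surface $\mu_{0,g}$ and any pattern of effects equal to $0$ on $A(g)$;
- a *high world*, with surface $\mu_{1,g}$ and any pattern of effects equal to $\Delta$ on $A(g)$.

Their target effects are $-\psi$ and $\psi+3\varepsilon$, which differ by more than $2(\psi+\varepsilon)$. For any procedure with radius $\psi+\varepsilon$, the transcript laws therefore satisfy
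$$\operatorname{TV}(\text{a low world},\ \text{any mixture of high worlds})\ge1-2\zeta\ge0.8.\tag{A.1}$$

*Proof of the lower bound in Theorem 5.5.* Let $Q_0$ be the law under the zero pattern, a low world. Let $Q_g$ be the law under $\Delta\mathbf 1_{A(g)}$, a high world. Let $N_g$ count the studies with blind spot in $A(g)$.

If the procedure uses $K$ studies, averaging over uniform $g$ and applying Lemma A.2(a) gives a $g$ with $\mathbb E_0N_g\le CKh^q$. The two experiments can be coupled until the first study in $A(g)$, so $\operatorname{TV}(Q_0,Q_g)\le\mathbb E_0N_g$. For $s>0$, the chain rule also gives
$$\operatorname{KL}(Q_0\|Q_g)=\frac{\Delta^2}{2s^2}\,\mathbb E_0N_g.$$
By (A.1) and Pinsker's inequality, $Kh^q\ge c\max\{1,s^2/\Delta^2\}$. ∎

*Proof of the lower bound in Theorem 5.4.* We use the second-moment method for mixtures (Ingster & Suslina, 2003). Let $M=\lceil h^{-1/2}\rceil$. Independently of the design, draw a uniform orthonormal triple $(g,x,x')$. For $j=1,\dots,M$, set
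$$g_j=x\cos\frac{\pi j}{2M}+x'\sin\frac{\pi j}{2M},\qquad D_j=A(g)\cap A(g_j).$$
The pattern $y_0=\Delta\mathbf 1_{A(g)^c}$ gives a low world. The pattern $y_j=y_0+\Delta\mathbf 1_{D_j}$ equals $\Delta$ on $A(g_j)$, so it gives a high world.

Let $Q_0,\dots,Q_M$ be the laws of the reports, conditional on the design and the triple. By (A.1), the expected total variation distance from $Q_0$ is at least $0.8$ for both $Q_1$ and $M^{-1}\sum_{j\ge1}Q_j$.

Let $n_j$ count the studies in $D_j$ and in no other $D_l$. Let $o_j$ count the remaining studies in $D_j$. Let $z_j$ be the quarter-turn of $g_j$ in the plane of $x,x'$. For $l\ne j$,
$$g_l=g_j\cos\phi+z_j\sin\phi\quad\text{with}\quad|\sin\phi|\ge1/M.$$
Thus $E\in D_j\cap D_l$ implies $\|P_Ez_j\|\le2Mh$, which is at most one for large $\Lambda_0$. Lemma A.2(a), applied to $(g,g_j)$ and $(g,g_j,z_j)$, gives
$$\mathbb E(n_j+o_j)\le C_1Kh^{2q},\qquad\mathbb Eo_j\le C_1Kh^{2q}Mh.\tag{A.2}$$

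If $n_1+o_1=0$, then $Q_1=Q_0$. Hence $C_1Kh^{2q}\ge0.8$, which gives the first term of the bound.

For the second term, let $s>0$ and $\lambda=\Delta^2/s^2$. Suppose that
$$C_1Kh^{2q}\lambda\le\tfrac1{10}\log M.\tag{A.3}$$
Call $j$ *light* if $\lambda n_j\le\frac12\log M$. By Markov's inequality, each $j$ is light with probability at least $4/5$. For light $j$, obtain $Q_j'$ from $Q_0$ by adding $\Delta$ only to the $n_j$ studies exclusive to $D_j$. For other $j$, put $Q_j'=Q_0$. Pinsker's inequality and (A.2) give
$$\mathbb E\operatorname{TV}(Q_j,Q_j')\le\tfrac15+\tfrac12\sqrt{\lambda\mathbb Eo_j}\le\tfrac15+\tfrac12\sqrt{Mh\log M}.$$

The likelihood ratios $dQ_j'/dQ_0$ involve disjoint sets of studies. Under $Q_0$ they are independent, with mean one. Their variances are $e^{\lambda n_j}-1\le\sqrt M$ for light $j$ and zero otherwise. Therefore
$$\chi^2\Big(M^{-1}\sum_jQ_j'\,\Big\|\,Q_0\Big)\le M^{-1/2}.$$
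It follows that
$$\mathbb E\operatorname{TV}\Big(Q_0,M^{-1}\sum_{j\ge1}Q_j\Big)\le\tfrac15+\tfrac12\sqrt{Mh\log M}+\tfrac12M^{-1/4}.$$
This is below $0.8$ for large $\Lambda_0$, a contradiction. So (A.3) fails, and $K\ge c\Lambda^{2q}s^2\varepsilon^{-2}\log\Lambda$. ∎

### A.5 The sign search

**Lemma A.3 (Three dimensions).** *For $h\in(0,1]$, there is a deterministic procedure that queries at most $C/h$ unit vectors in $\mathbb R^3$, receives a sign for each, and returns a sign, with the following guarantee. If, for some sign $\sigma$ and unit vector $g$, every query $v$ with $|g^\top v|\le h$ is answered $\sigma$, then the procedure returns $\sigma$.*

*Proof.* Identify antipodal unit vectors and use the metric $d(x,y)=\min\{\|x-y\|,\|x+y\|\}$. A *candidate* is a ball labelled with a sign. It is *true* if it contains $g$ and its label is $\sigma$.

*Step 1: a duel.* Take candidates labelled $+$ and $-$, both of radius $\rho$, whose centers satisfy $d(x_+,x_-)\ge15\rho$. We use $\lceil24\rho/h\rceil$ queries to discard one that is not true.

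Let $\nu$ be a unit normal to the plane of $x_+,x_-$. Let $f_+,f_-$ be the basis of that plane dual to $x_+,x_-$. The sine of the angle between the centers is at least $15\rho/\sqrt2>10\rho$, so $\|f_\pm\|\le1/(10\rho)$.

Maintain
$$v=\nu+a_+f_++a_-f_-,$$
starting from $a_+=a_-=2\rho$. At each step, query $v/\|v\|$. Add $h/3$ to the coefficient whose label was answered, and subtract $2h/3$ from the other. After $\lceil24\rho/h\rceil$ steps, $a_++a_-\le-4\rho$. Discard a candidate whose coefficient is smallest.

By symmetry, it suffices to consider the case in which the $+$ candidate is true. Replace $g$ by $-g$ if needed, so that $\|g-x_+\|\le\rho$. Then
$$|g^\top\nu|\le\rho,\qquad|g^\top f_+-1|\le0.1,\qquad|g^\top f_-|\le0.1.$$
Initially $g^\top v\ge0.6\rho>0$. A $+$ answer increases $g^\top v$ by at least $0.7h/3$. While $g^\top v>0$, a $-$ answer requires $g^\top v>h\|v\|\ge h$, and it decreases $g^\top v$ by at most $2.3h/3<h$. Thus $g^\top v$ stays positive.

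If $a_+\le a_-$ at the end, then $a_+\le-2\rho$ and $|a_-|\le|a_+|$. This would give $g^\top v\le\rho-0.8|a_+|<0$. So the true candidate is never discarded.

*Step 2: halving.* Suppose $g$ is known to lie in a ball of radius $D>h$, starting with $D=2$. Cover that ball by at most $C_0$ balls of radius $\rho=D/64$, where $C_0$ is absolute. Make two candidates from each ball, one with each label. At least one candidate is true.

Run duels while oppositely labelled survivors have centers at distance at least $15\rho$. There are at most $2C_0$ duels, using $O(D/h)$ queries in all. If one label disappears, return the other.

Otherwise, fix a surviving $+$ center $x$. Every surviving $-$ center is within $15\rho$ of $x$, so every surviving $+$ center is within $30\rho$ of $x$. A true candidate survives, and hence $d(g,x)\le31\rho<D/2$. Repeat with the ball of radius $D/2$ about $x$.

Once $D\le h$, query a vector orthogonal to the center and return the answer, which must be $\sigma$. The costs form a geometric series with sum $O(1/h)$. This count holds for every sequence of answers. ∎

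**Lemma A.4 (Sign search).** *Let $k\ge2$ and $h\in(0,1]$. There is a deterministic procedure that queries at most $Ch^{-q}$ blind spots, with the following guarantee. If, for some sign $\sigma$ and unit vector $g$, every query with $\|P_Eg\|\le h$ is answered $\sigma$, then it returns $\sigma$.*

*Proof.* Put $h'=h/\sqrt q$. Define a procedure $\mathcal T(V)$ for subspaces $V$ of dimension $j\le q$. If $j=q$, query $V$ and return the answer. If $j<q$, choose a three-dimensional subspace $W\perp V$, which exists because $p-j\ge k+1\ge3$. Run Lemma A.3 in $W$ at width $h'$, and answer each query $v$ by calling $\mathcal T(V\oplus\mathbb Rv)$.

We show by downward induction that $\mathcal T(V)$ returns $\sigma$ whenever $\|P_Vg\|^2\le jh'^2$. For $j=q$ this is the hypothesis. For $j<q$, let $u\in W$ be a unit vector parallel to $P_Wg$, arbitrary if $P_Wg=0$. Any query with $|u^\top v|\le h'$ has $|g^\top v|\le h'$, and so
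$$\|P_{V\oplus\mathbb Rv}\,g\|^2\le(j+1)h'^2.$$
By induction it is answered $\sigma$, and Lemma A.3 applies with direction $u$.

Thus $\mathcal T(\{0\})$ is correct and uses at most $(C/h')^q$ queries. ∎

### A.6 Searching with noisy answers

A *witness* for a binary decision tree is a pair $(\sigma,A)$, consisting of a sign and a set of queries, such that the tree returns $\sigma$ whenever all its queries in $A$ are answered $\sigma$.

**Lemma A.5.** *Consider a tree of depth at most $T$ and a list of at most $M$ witnesses, where $T\ge1$ and $M\ge16$. For one unknown listed witness $(\sigma,A)$, suppose each query in $A$ is answered $\sigma$ with conditional probability at least $3/4$ given the past. Other answers are arbitrary. Then a randomized procedure returns $\sigma$ with probability at least $4/5$ using at most $CT\log\log M$ queries.*

*Proof.* Put
$$a=\frac1{10T},\qquad\ell=\lceil\log_4\log M\rceil,\qquad b=4^\ell a,\qquad\Psi_0=128\ell(T+1)+80T.$$
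Allow $10\Psi_0$ queries, drawn from those in the tree. There are finitely many deterministic procedures with this budget. By the minimax theorem, it suffices to achieve error at most $1/5$ against each finitely supported prior on witnesses and answering strategies. Fix such a prior.

*The procedure.* At a node with query $E$, let $x_\pm$ be the current posterior probabilities of the events $\mathcal C_\pm=\{\sigma=\pm,\ E\in A\}$. Repeat the query while both exceed $a$. Then follow the $+$ branch if $x_-\le a$, and the $-$ branch otherwise.

At each move, the conditional probability that $E\in A$ and the branch taken is $-\sigma$ is at most $a$. Hence the probability of reaching a leaf with the wrong sign is at most $Ta=1/10$. It remains to bound the number of queries.

*Progress from one query.* Define
$$\varphi(x)=\sum_{l=1}^{\ell}\min\Big\{1,\sqrt{x/(4^la)}\Big\}\in[0,\ell],$$
and let $\mathrm{Ent}$ be the posterior entropy of the witness. Posterior probabilities are martingales. By concavity, a query cannot increase the expectation of $\mathrm{Ent}$ or of any summand of $\varphi(x_\pm)$.

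Let $u$ be the predictive probability of the answer $+$. Conditional on $\mathcal C_+$ that probability is at least $3/4$, and conditional on $\mathcal C_-$ it is at most $1/4$. For one of the two events, therefore, the conditional probability $u'$ satisfies $|u'-u|\ge1/4$. Let $x>a$ be that event's posterior probability before the query, and $x'$ its value afterwards.

If $x\le b$, choose $l$ with $4^{l-1}a<x\le4^la$. Bayes' rule gives
$$\mathbb E\sqrt{x'/x}=\sqrt{uu'}+\sqrt{(1-u)(1-u')}\le\sqrt{1-(u-u')^2}\le1-\tfrac1{32}.$$
The $l$th summand of $\varphi(x)$ equals $\sqrt{x/(4^la)}\ge1/2$, so it falls by at least $1/64$ in expectation.

If $x>b$, the expected fall in entropy is the mutual information between the witness and the answer. By data processing and Pinsker's inequality, this is at least $x\operatorname{KL}(u'\|u)\ge b/8$.

*The count.* At an internal node of depth $j$, set
$$\Psi=64\{\varphi(x_+)+\varphi(x_-)\}+128\ell(T-j)+\frac8b\,\mathrm{Ent},$$
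and set $\Psi=0$ at a leaf. Moving to a child never increases $\Psi$, and each query decreases it by at least one in conditional expectation. Initially $\Psi\le\Psi_0$, because $\mathrm{Ent}\le\log M\le10Tb$.

Since $\Psi\ge0$, the expected number of queries is at most $\Psi_0$. The budget is thus exhausted with probability at most $1/10$, and the total error is at most $1/5$. ∎

### A.7 Sequential upper bounds

*Proof of the upper bounds in Theorem 5.5.* Every study has bias at most $Lr$. An initial batch of $1+\lfloor2s^2\log(4/\zeta)/(Lr)^2\rfloor$ studies therefore gives $\tau_\star\in J$ with probability at least $1-\zeta/2$.

We maintain the invariant $\operatorname{dist}(\tau_\star,J)\le\psi$, which gives radius $\psi+\varepsilon$ at termination. If $|\tau_\star-t|\le\psi+w/4$, either output of the search preserves the invariant. Otherwise, let $\sigma$ be the sign of $\tau_\star-t$. The output $\sigma$ then preserves it.

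In the latter case, Lemma A.1 shows that every study with $\|P_Eg_\star\|\le h=w/(8Lr)$ satisfies
$$\sigma\{\mu(m)-t\}\ge w/8.$$
This holds for every choice of mechanism. A batch of $n$ such studies therefore gives the wrong sign with conditional probability at most
$$\exp\{-nw^2/(128s^2)\},\tag{A.4}$$
read as zero when $s=0$.

The interval lengths are deterministic. Number the searches backwards from the last, as $j=0,1,\dots$, so that $w_j>2\varepsilon(4/3)^j$. Give search $j$ the error budget $\zeta_j=2^{-j-2}\zeta$. These budgets sum to at most $\zeta/2$. At width $h$ or $h/2$, Lemma A.4 uses at most $T_j=C(Lr/w_j)^q$ queries.

*First bound.* Answer each query with $1+\lfloor128s^2w_j^{-2}\log(T_j/\zeta_j)\rfloor$ studies. By (A.4) and a union bound, the hypothesis of Lemma A.4 fails with probability at most $\zeta_j$. The total cost is at most
$$C\sum_j\Big(\frac{Lr}{w_j}\Big)^q\Big\{1+\frac{s^2}{w_j^2}(\log\Lambda+j)\Big\}\le C\Lambda^q\Big(1+\frac{s^2}{\varepsilon^2}\log\Lambda\Big).$$

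*Second bound.* Answer each query with $1+\lfloor128s^2w_j^{-2}\log4\rfloor$ studies, so that (A.4) is at most $1/4$. Take the tree of Lemma A.4 at width $h/2$. As witnesses, list
$$\big(\pm,\ \{E:\|P_Eg\|\le h/2\}\big)$$
for $g$ in an $(h/2)$-net of the sphere. There are at most $2(6/h)^p$ of them. For a net point nearest to $g_\star$, every query in its set has $\|P_Eg_\star\|\le h$.

Lemma A.5 therefore applies conditionally on the history before a run, and each run uses at most $CT_j\log\log\Lambda$ queries. With fresh randomization, each run errs with conditional probability at most $1/5$. By Azuma's inequality, the majority of $C(j+1)$ runs errs with probability at most $\zeta_j$. The total cost is at most
$$C\log\log\Lambda\sum_j(j+1)\Big(\frac{Lr}{w_j}\Big)^q\Big(1+\frac{s^2}{w_j^2}\Big)\le C\Lambda^q\Big(1+\frac{s^2}{\varepsilon^2}\Big)\log\log\Lambda.$$
Both bounds absorb the initial batch. ∎
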